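# Ranked Similarity U: An Asymptotic Test of Association That Is Valid at All Significance Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The generalized similarity U (GSU) test of Wei and Lu (2018) is calibrated by a weighted chi-square law. In their simulations the type I error was inflated at stringent levels, and the inflation disappeared when the phenotype was ranked. We ask whether a theorem lies behind this observation. When is the asymptotic p-value at least as large as the exact permutation p-value, however small both are?

**Results:** Apart from a boundary case, the answer is decided by one inequality between the phenotype similarity and relative entropy. If it holds strictly, the ratio of true to nominal type I error is at most $1+o(1)$, simultaneously at all levels. If it fails, a single variant can make the ratio exponentially large in the sample size. We prove the strict inequality for the Laplacian similarity of a ranked trait at the default bandwidth. For that similarity we also obtain an explicit finite-sample tail bound with the optimal constant, valid for every positive semidefinite genetic similarity. The inequality fails for unbalanced binary traits, for narrow kernels, and for some ranked multivariate phenotypes.

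## 1 Introduction

Association scans use p-values that are too small to check by sampling permutations. Wei and Lu (2018), for example, report $2.77\times10^{-48}$ in a study of 808 subjects. Their GSU statistic, a version of the kernel independence statistic of Gretton et al. (2008), converges in law to a weighted sum of chi-squares. Such a limit says nothing about relative error in the tail, and their simulations gave rejection rates up to 0.0093 at nominal level 0.005. In their discussion they note that ranking the phenotype before applying the Laplacian kernel removed the excess.

Existing theory covers only part of the tail. Drton, Han and Shi (2020) showed that the chi-square approximation to a bounded degenerate U statistic has vanishing relative error for $\log(1/p)=o(n^{\theta})$. Here $\theta\le1/3$, and $\theta<1/8$ for their rank correlations. Liu, Shao and Xu (2026) obtained moderate deviations for double-index permutation statistics with normal limits. Kim, Balakrishnan and Wasserman (2022) gave exponential bounds for permuted U statistics, with constants that are not matched to the limit law. The theory of Bahadur slopes (Bahadur, 1967; Nikitin, 1995) describes exponentially small p-values up to factors $e^{o(n)}$.

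The closest result covering a whole tail is that of Bobkov and Götze (2024). For normalized sums of i.i.d. real variables, they characterized when the density is at most $1+o(1)$ times the normal density everywhere. Strict subgaussianity of the summands is necessary. That condition is unavailable here, because the feature space of the Laplacian kernel contains skewed functions such as $u^2$.

This paper gives a condition under which a similarity test is nevertheless valid over its whole tail. Section 2 treats general phenotypes. Section 3 verifies the condition for the ranked Laplacian similarity and gives the finite-sample bound. Section 4 contains examples of failure. Proofs are in the appendices.

## 2 Validity at All Significance Levels

### 2.1 General Setting

Let $h$ be a bounded, continuous, positive definite similarity on a Polish space. The phenotypes $y_1,\dots,y_n$ are of one of two kinds.

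- *Raw:* they are i.i.d. with law $P$.
- *Ranked:* they are the coordinatewise values $(\text{rank}-0.5)/n$ of an i.i.d. sample in $\mathbb R^L$ with continuous margins. In this case $P$ is the copula and $h$ is assumed Lipschitz.

Let $\tilde h$ be $h$ centered in both arguments under $P$. Its eigenvalues on $L^2(P)$ are $\lambda_1=\dots=\lambda_k>\lambda_{k+1}\ge\cdots$, and we assume $\lambda_1>0$. Let $\phi=(\phi_1,\dots,\phi_k)$ be orthonormal eigenfunctions for $\lambda_1$.

Write $S$ for the matrix $\{h(y_i,y_j)\}$ with row and column means removed. Write $K$ for the centered genetic similarity matrix. It is positive semidefinite with zero row sums, and we scale it to have largest eigenvalue 1. Without covariates, the statistic and reference law of Wei and Lu (2018, Section 3.3) are, up to a common factor,

$$\hat T=\sum_{i\ne j}K_{ij}S_{ij},\qquad \hat Q=\frac1{n-1}\sum_{t,s}\hat\eta_t\hat\lambda_s\chi^2_{ts}.$$

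Here $\hat\eta_t$ and $\hat\lambda_s$ are the eigenvalues of $K$ and $S$ with their diagonals set to zero, and the $\chi^2_{ts}$ are independent $\chi^2_1$ variables.

For a uniform random permutation $\pi$, put $\hat T_\pi=\sum_{i\ne j}K_{ij}S_{\pi(i)\pi(j)}$. With the data held fixed, the two p-values are

$$p_{\rm asy}=\Pr(\hat Q\ge\hat T),\qquad p_{\rm perm}=\Pr(\hat T_\pi\ge\hat T).$$

For $B\ge2$, let $\mathcal K_n(B)$ be the set of matrices $K$ as above with $\max_iK_{ii}\le B/n$. I.i.d. genotypes with a bounded, nondegenerate, positive definite similarity almost surely fall in such a class for all large $n$. A single variant with carrier fraction $\gamma\le1/2$ falls in $\mathcal K_n(1/\gamma)$. Define the worst-case inflation

$$\mathcal I_n(B)=\sup_{K\in\mathcal K_n(B)}\frac{p_{\rm perm}}{p_{\rm asy}} .$$

The class is closed under relabeling of subjects. Hence $\mathcal I_n(B)$ is also the supremum of $\Pr(p_{\rm asy}\le\alpha)/\alpha$ over $K$ and all $\alpha\in(0,1]$. This probability is taken under the null hypothesis, given the genotypes and the unordered phenotypes. In particular $\mathcal I_n(B)\ge1$.

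### 2.2 A Motivating Model

For a probability density $\rho$ with respect to $P$, define

$$D(\rho)=\int\rho\log\rho\,dP,\qquad \mathcal E(\rho)=\frac1{\lambda_1}\iint\tilde h(y,y')\rho(y)\rho(y')\,dP\,dP,\qquad m(\rho)=\int\phi\rho\,dP .$$

Note that $\mathcal E\ge|m|^2$. Suppose that a variant has $\gamma n$ carriers, with $\gamma$ small, and that their phenotypes happen to resemble a sample from $\rho$. Heuristically, this accident has probability $e^{-\gamma nD(\rho)}$, while the chi-square calibration reports $e^{-\gamma n\mathcal E(\rho)/2}$. This suggests comparing $\mathcal E$ with $2D$.

### 2.3 Entropy-Dominated Similarity

**Definition 1:** *Let $\kappa=\sup_{\rho\ne1}\mathcal E(\rho)/\{2D(\rho)\}$. The similarity is entropy-dominated under $P$ if $\kappa=1$. It is strictly entropy-dominated if, for some $c_0>0$ and all $\rho$,*

$$2D\ \ge\ \mathcal E+c_0\left(\mathcal E-|m|^2+|m|^4\right).\tag{1}$$

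Pinsker's inequality gives $\kappa<\infty$. For a unit leading eigenfunction $f$, the density $\rho=1+\epsilon f$ has $\mathcal E=\epsilon^2$ and $2D=\epsilon^2-\frac13\epsilon^3\int f^3dP+O(\epsilon^4)$. Thus $\kappa\ge1$, and

$$\kappa=1\ \Longrightarrow\ \int f^3\,dP=0\ \text{ for every leading eigenfunction } f.\tag{2}$$

The same expansion shows that the power 4 in (1) cannot be lowered.

### 2.4 Asymptotic Test

**Theorem 2:** *The following hold for almost every phenotype sequence.*

*(i) If the similarity is strictly entropy-dominated, then $\mathcal I_n(B)\to1$ for every $B$.*

*(ii) If $1<\kappa'<\kappa$, there are $a>0$, $B<\infty$ and single-variant matrices $K\in\mathcal K_n(B)$ such that $p_{\rm perm}\ge e^{-an}$ and $p_{\rm asy}\le e^{-\kappa'an}$ for all large $n$.*

*(iii) In every case, $p_{\rm perm}\le e^{o(n)}p_{\rm asy}^{1/\kappa}$ uniformly on $\mathcal K_n(B)$.*

Parts (ii) and (iii) identify $\kappa$ as the worst factor by which the logarithm of an exponentially small p-value is overstated. They are calculations of Bahadur type and are proved in Appendix A. Part (i) is the main assertion and is proved in Appendix B. It is necessarily one-sided, since the proof shows that $p_{\rm perm}/p_{\rm asy}\to0$ in the far tail.

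## 3 Ranked Laplacian Similarity for Sequencing Association

### 3.1 Similarity Measurement

Consider one ranked trait, so that $P$ is uniform on $[0,1]$. Let $h_\omega(u,v)=e^{-\omega|u-v|}$ for $\omega>0$, and let $h_0(u,v)=1-|u-v|$. The default of Wei and Lu is $\omega=1$.

**Theorem 3:** *Under the uniform law, $h_\omega$ is strictly entropy-dominated for $0\le\omega\le1$. For $\omega\ge20$ it has $\kappa>1$.*

For $\omega=0$, the non-strict inequality follows by duality from the classical Lebedev–Milin inequality (Duren, 1983, Chapter 5). That argument needs the eigenfunctions to be $\cos(s\pi u)$, which is false for $\omega>0$. The proof in Appendix C instead uses a change of variable that absorbs the cubic term of the entropy.

Theorems 2 and 3 answer the opening question for a single trait.

**Corollary 4:** *Let a continuous trait be independent of the genotypes, and apply GSU to its ranks with $h_\omega$, $0\le\omega\le1$. For each $B$ there is a sequence $\epsilon_n\to0$, not depending on the trait distribution, such that*

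$$\Pr(p_{\rm asy}\le\alpha\mid K)\le(1+\epsilon_n)\,\alpha\qquad\text{for all }\alpha\in(0,1]\text{ and all }K\in\mathcal K_n(B).$$

In particular, Bonferroni correction is asymptotically valid for any number of variant sets with a common $B$, however fast that number grows with $n$. Discrete traits are covered if ties are broken at random.

### 3.2 Finite Samples and Rare Variants

The next result puts no restriction on the sample size, the allele frequencies or the number of variants. Let $V=\sum_{i,j}K_{ij}S_{ij}$ be the V statistic form of GSU. Put $\tau=\sum_s\lambda_s$ and $\ell=\max_iK_{ii}$.

**Theorem 5:** *For a ranked trait and $0\le\omega\le1$, under the null hypothesis, for every $n\ge2$, every $K$ and every $x>0$,*

$$\Pr\left\{\sqrt V>e^{3/n}\left(\sqrt{\tau\operatorname{tr}K}+(1+\sqrt\ell\,)\sqrt{2\lambda_1x}\right)\right\}\le e^{-x}.$$

The proof is in Appendix D. Without the factors $e^{3/n}$ and $1+\sqrt\ell$, this is the Gaussian concentration inequality for the limit law of $V$. That law has tail exponent $1/(2\lambda_1)$, so $\lambda_1$ cannot be replaced by a smaller constant.

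For $\omega=1$, we have $\tau=1-2/e$ and $\lambda_1\approx0.138$. Pinsker's inequality in place of Theorem 3 would give $(1-e^{-1})/2\approx0.316$, losing more than half of the exponent.

## 4 Examples

Example 1 (binary trait): For prevalence $p$, every centered similarity has rank one. If $p=1/2$, then $2D\ge m^2+m^4/6$, so (1) holds. If $p<1/2$, the sharp quadratic bound on binary relative entropy (Hoeffding, 1963) gives

$$\kappa=\frac{1-2p}{2p(1-p)\log\{(1-p)/p\}}>1 .$$

At $p=0.1$ this is about 2.02, whichever phenotype similarity is used.

Example 2 (unranked Gaussian trait): Let $P=N(0,\sigma^2)$ and $h=e^{-|y-y'|}$. Then $\lambda_1\le\sup_y\int h(y,\cdot)\,dP=O(1/\sigma)$. Conditioning $P$ on $[0,1]$ gives $D=\log\sigma+O(1)$ and $\lambda_1\mathcal E\ge e^{-1}-O(1/\sigma)$. Hence $\kappa\to\infty$ as $\sigma\to\infty$. A bounded kernel does not by itself protect the tail.

Example 3 (ranked dependent traits): Let each subject belong to a latent subgroup with probability $p<1/2$. Given the group, let $L$ traits be independent, uniform on $(0,p)$ in the subgroup and uniform on $(p,1)$ outside it. The margins are uniform. Take the default similarity $\exp(-\|u-v\|_1/L)$.

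As $L\to\infty$, this similarity approaches in $L^2(P\otimes P)$ a kernel that depends only on the two group labels. Its values are $e^{-p/3}$ and $e^{-(1-p)/3}$ within the groups and $e^{-1/2}$ between them. So $\lambda_1$ converges, as does $\mathcal E(\rho)$ for each $\rho$ depending only on the label. By Example 1, $\kappa>1$ for all large $L$. Ranking each coordinate is therefore not enough for a multivariate phenotype.

## 5 Discussion

Ranking a trait replaces its law by the uniform law, under which the default Laplacian similarity satisfies (1). The chi-square p-value then cannot understate the permutation p-value by more than a factor $1+o(1)$, anywhere in its range. Theorem 3 and Section 4 show that the ranks, the bandwidth and the restriction to one trait all matter.

Several cases remain undecided: $\kappa=1$ without (1), bandwidths $1<\omega<20$, and several independent ranked traits. In particular, the mixed-type multivariate simulations of Wei and Lu are not themselves covered by Corollary 4. Theorem 2 keeps $B$ fixed and gives no rate, so only Theorem 5 applies when carrier fractions tend to zero. Covariate adjustment is not treated.

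## Appendix A: Preliminaries and Proof of Theorem 2(ii), (iii)

In Appendices A and B, scale $h$ so that $\lambda_1=1$. Positive constants $c,C$ may change from line to line and do not depend on $n$. Write $\tilde h(y,y')=\langle\Phi(y),\Phi(y')\rangle$, where $\Phi$ is a bounded continuous map into a Hilbert space with $\int\Phi\,dP=0$.

**Spectra.** Almost surely the empirical law of the $y_j$ converges weakly to $P$. Fix such a sequence. The empirical covariance operator of $\Phi$ then converges in Hilbert–Schmidt norm, so the eigenvalues of $S/n$ converge to the $\lambda_s$. Rescale $S$ by a factor $1+o(1)$ so that its largest eigenvalue is $n-1$. This changes neither p-value.

Write $K=\sum_t\eta_tv_tv_t^T$ and $S=\sum_s\sigma_s\psi_s\psi_s^T$, with eigenvalues in decreasing order. The eigenvectors are orthogonal to the constants, with $|v_t|^2=1$ and $|\psi_s|^2=n-1$. Put $w_{ts}=\eta_t\sigma_s$ and $\bar w=\sum w_{ts}$, so that $w_{11}=1$ and $\bar w\le C$. Then

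$$T:=\sum_{i,j}K_{ij}S_{\pi(i)\pi(j)}=\sum_{t,s}w_{ts}X_{ts}^2,\qquad X_{ts}=\sum_iv_t(i)\psi_s(\pi(i)).$$

The $X_{ts}$ are centered and uncorrelated, with variance 1. Since $S$ has bounded entries, $T\le Cn$ and $|T-\hat T_\pi|\le C$.

Deleting diagonals changes $K$ and $S/(n-1)$ by $O(1/n)$ in operator norm and by $O(n^{-1/2})$ in Frobenius norm. Pad $w$ with zeros. By the Weyl and Hoffman–Wielandt inequalities, the weights $\hat w_{ts}$ of $\hat Q$ satisfy

$$\max|\hat w-w|=O(1/n),\qquad\sum(\hat w-w)^2=O(1/n),\qquad\sum\hat w=0.\tag{3}$$

Thus $\hat Q-\hat w_{11}\chi^2_{11}$ has bounded mean and variance, which gives

$$\Pr(\hat Q\ge x)\ge c\,x^{-1/2}e^{-x/2}\qquad(1\le x\le Cn).\tag{4}$$

**Chain rule.** We use the tensorization idea of Marton (1986). Put $a_i=(\sqrt{\eta_t}\,v_t(i))_t$. Then $K_{ij}=\langle a_i,a_j\rangle$, and $\|\sum_i a_i\otimes x_i\|^2\le\sum_i\|x_i\|^2$ for all vectors $x_i$. For a fresh sample $Y^*\sim P^n$, let

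$$X^*=\sum_ia_i\otimes\Phi(Y_i^*),\qquad T^*=\|X^*\|^2.$$

Let $\mu$ be another law for $Y^*$, with relative entropy $D(\mu)$ to $P^n$. Let $\rho_i$ be the conditional density of $Y_i^*$ given its predecessors under $\mu$. Then

$$D(\mu)=\sum_iE_\mu D(\rho_i),\qquad X^*=\sum_ia_i\otimes\!\int\!\Phi\rho_i\,dP+M,\qquad E_\mu\|M\|^2=\sum_iK_{ii}E_\mu\mathrm{Var}_{\rho_i}\Phi,\tag{5}$$

where $M$ is a sum of martingale differences. Minkowski's inequality gives

$$(E_\mu T^*)^{1/2}\le\{2\kappa\lambda_1D(\mu)\}^{1/2}+(E_\mu\|M\|^2)^{1/2}.\tag{6}$$

Both (5) and (6) hold for every $K$ and every scaling of $h$. On $\mathcal K_n(B)$ we have $E_\mu\|M\|^2\le C$.

**Matching.** The empirical laws of the $\Phi(y_j)$ and of the $\Phi(Y_j^*)$ have the same limit in quadratic Wasserstein distance. So, with probability at least $1/2$, the unordered fresh sample can be listed as $y_1^*,\dots,y_n^*$ with

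$$\sum_j\|\Phi(y_j)-\Phi(y_j^*)\|^2=o(n),$$

where the bound is deterministic. Given the unordered sample, we may take $Y_i^*=y^*_{\pi(i)}$. On this event, which is independent of $\pi$, we have $|T-T^*|=o(n)$ uniformly in $\pi$ and $K$.

**Proof of (iii).** Apply (6) with $\mu$ equal to $P^n$ conditioned on $\{T^*\ge x\}$. This gives $\Pr(T^*\ge x)\le e^{-x/(2\kappa)+o(n)}$ for $x\le Cn$. By matching, the same bound holds for $\hat T_\pi$. Now use (4).

**Proof of (ii).** By truncation and approximation, choose a bounded continuous density $\rho$ with $\mathcal E(\rho)>2\kappa'D(\rho)$. Let $H$ be the $P$-average of the relative entropy of Bernoulli$(\gamma\rho(y))$ to Bernoulli$(\gamma)$. Then $H=\gamma D(\rho)+O(\gamma^2)$. For small fixed $\gamma$, we can therefore choose $a$ and $t$ with

$$H<a,\qquad\kappa'a<t<\frac{\gamma\,\mathcal E(\rho)}{2(1-\gamma)}.$$

For carrier indicators $g_j$, take $K=(g-\bar g)(g-\bar g)^T/\{n\bar g(1-\bar g)\}$. Suppose first that the $g_j$ are independent Bernoulli$(\gamma\rho(y_j))$. Then, in probability, $\bar g\to\gamma$ and $\hat T/n\to\gamma\mathcal E(\rho)/(1-\gamma)$. The log likelihood ratio against i.i.d. Bernoulli$(\gamma)$ is $nH+o_P(n)$.

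By change of measure, the event $\{|\bar g-\gamma|\le\gamma/2,\ \hat T\ge2tn\}$ has probability at least $e^{-an}$ under the i.i.d. law. Conditioning on the number of carriers, we find a count in this range for which $\Pr(\hat T_\pi\ge2tn)\ge e^{-an}$. Among arrangements with that count, take one whose statistic is smallest subject to $\hat T\ge2tn$. It has $p_{\rm perm}\ge e^{-an}$.

By (3), $Ee^{\theta\hat Q/2}$ is bounded for each fixed $\theta\in(0,1)$. Hence $p_{\rm asy}\le Ce^{-\theta tn}$, which is at most $e^{-\kappa'an}$ for $\theta$ near 1 and large $n$. ∎

## Appendix B: Proof of Theorem 2(i)

It suffices to show that

$$\limsup_n\ \Pr(\hat T_\pi\ge x)\big/\Pr(\hat Q\ge x)\le1$$

for arbitrary sequences $K\in\mathcal K_n(B)$ and $x=x_n\le Cn$. We may pass to subsequences freely.

Assume that each $\eta_t$ converges, and that exactly $d_0$ of the limits equal 1. Call $(t,s)$ *leading* if $t\le d_0$ and $s\le k$. Let $Z\in\mathbb R^d$, with $d=d_0k$, collect the leading $X_{ts}$. Primed sums and products run over the other indices. Then

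$$T=q(Z)+T',\qquad q(z)=\sum_{\rm leading}w_{ts}z_{ts}^2\le|z|^2,\qquad T'={\sum}'w_{ts}X_{ts}^2 .$$

The leading weights tend to 1. Fix $\theta_0\in(1,1+c_0)$ with $\theta_0\lim\max(\eta_{d_0+1},\sigma_{k+1})<1$. Fix $C_0$ such that $|Z|+1\le C_0\sqrt n$ for all $\pi$. We study

$$G(z,\theta)=e^{-|z|^2/2}\,E\,e^{\langle z,Z\rangle+\theta T'/2},\qquad a:=|z|/\sqrt n\le C_0,\qquad0\le\theta\le\theta_0 .$$

We first record the behavior of the bounded vector $\psi=(\psi_1,\dots,\psi_k)$. Let $\delta_n=(\log n/n)^{1/2}$. Almost surely, after a rotation of $\phi$ depending on $n$,

$$\frac1n\sum_j|\psi(j)-\phi(y_j)|^2=O(\delta_n^2),\qquad\sup_{|e|=1}\Big|\frac1n\sum_j\langle e,\psi(j)\rangle^3\Big|=O(\delta_n).\tag{7}$$

For raw data, the empirical mean and covariance of $\Phi$ and the empirical third moments of $\phi$ have errors $O(\delta_n)$. This follows from Hoeffding's inequality in Hilbert space and the Borel–Cantelli lemma. The Davis–Kahan theorem and (2) then give (7).

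For ranked data, apply this to the unobserved copula sample. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Lipschitz condition, passing to ranks moves each $S_{ij}$ and each $\phi(y_j)$ by $O(\delta_n)$. A second application of Davis–Kahan gives (7).

**Step 1: the exponential scale.** We claim that, uniformly in $z$ and $\theta$,

$$\log G(z,\theta)\le-cna^4+o(n).\tag{8}$$

For leading $(t,s)$, let $Z^*_{ts}=\sum_iv_t(i)\phi_s(Y_i^*)$, and put $T'^*=T^*-\sum_{\rm leading}\eta_t(Z^*_{ts})^2$. On the matching event, (7) gives $|Z-Z^*|=o(\sqrt n)$ and $|T'-T'^*|=o(n)$. So it is enough to prove (8) for the starred variables.

In (5), put $m_i=m(\rho_i)$, $\mathcal E_i'=\mathcal E(\rho_i)-|m_i|^2$ and $y=(\sum_iv_t(i)m_i)_{t\le d_0}\in\mathbb R^d$. Then $E_\mu Z^*=E_\mu y$. Projecting (5) off the leading coordinates gives, for each $\epsilon>0$,

$$E_\mu T'^*\le(1+\epsilon)E_\mu\Big[\eta_{d_0+1}\Big(\sum_i|m_i|^2-|y|^2\Big)+\sum_i\mathcal E_i'\Big]+C_\epsilon .$$

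Take $\epsilon$ small, apply (1) to each $\rho_i$, and use $\sum_i|m_i|^4\ge|y|^4/n$. This gives

$$\theta E_\mu T'^*\le2D(\mu)-E_\mu\big[|y|^2+c_0|y|^4/n\big]+C.$$

Now use the variational formula $\log Ee^F=\sup_\mu\{E_\mu F-D(\mu)\}$. The starred version of $\log G$ is at most

$$C-\tfrac12\inf_y\{|z-y|^2+c_0|y|^4/n\}\le C-\min\{na^2/8,\ c_0na^4/32\}.$$

Since $a\le C_0$, (8) follows.

**Step 2: an expansion of $G$.** For a complex array $W$, let $\|W\|=\max|W_{ij}|$ and

$$\Lambda(W)=\log E\exp\sum_iW_{i\pi(i)}=\log\{\operatorname{per}(e^{W_{ij}})/n!\}.$$

Barvinok (2016) proved that a complex matrix whose entries all lie within 0.195 of 1 has nonzero permanent. So $\Lambda$ is analytic on $\|W\|<1/6$, where $\operatorname{Re}\Lambda\le n$. The Borel–Carathéodory and Cauchy inequalities give

$$|\Lambda^{(j)}(W)[W_1,\dots,W_j]|\le C_j\,n\,\|W_1\|\cdots\|W_j\|\qquad(\|W\|\le1/24).\tag{9}$$

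Write $\Lambda_j=\Lambda^{(j)}(0)$. These forms are joint cumulants.

Fix $\theta<\theta_0$. We linearize $T'$ by the Hubbard–Stratonovich transformation. With independent standard normal variables $g_{ts}$, set

$$W_z(i,j)=\sum_{\rm leading}z_{ts}v_t(i)\psi_s(j),\qquad W_g(i,j)={\sum}'\sqrt{\theta w_{ts}}\,g_{ts}v_t(i)\psi_s(j),\qquad b=\|W_g\|.$$

Then $G=e^{-|z|^2/2}E_ge^{\Lambda(W_z+W_g)}$. We have $\sum w_{ts}v_t(i)^2\psi_s(j)^2=K_{ii}S_{jj}\le C/n$. Hence $\|W_z\|\le Ca$, and each entry of $W_g$ is a linear form in $g$ of norm at most $C/\sqrt n$.

For $\theta<\theta'\le\theta_0$ and $u>0$,

$$e^{-|z|^2/2}E_g\big[e^{\Lambda(W_z+W_g)};\,b>u\big]\le3n^2e^{-cnu^2}G(z,\theta').\tag{10}$$

To see this, fix $\pi$ and integrate over $g$ first. The exponential factor produces $e^{\theta T'/2}$ and shifts each entry of $W_g$ by at most $C\sqrt{T'/n}$. If this bound is at most $u/2$, the event $b>u$ has shifted probability at most $2n^2e^{-cnu^2}$. Otherwise $T'\ge cnu^2$, and so $e^{\theta T'/2}\le e^{\theta'T'/2-cnu^2}$.

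For an array with zero row and column sums,

$$\Lambda_3[W,W,W]=\frac n{(n-1)(n-2)}\sum_{i,j}W_{ij}^3 .$$

Hence (7) gives $|\Lambda_3[W_z,W_z,W_z]|\le Cn^{2/3}a^3$. Let $\delta$ be a small constant. For $a,b\le\delta$, Taylor's formula and (9) give

$$\Lambda(W_z+W_g)=\frac{|z|^2}2+\frac\theta2{\sum}'w_{ts}g_{ts}^2+\langle l(z),g\rangle+k_4(z)+O\big(n^{2/3}a^3+na^5+n(a+b)b^2\big).$$

Here $\langle l(z),g\rangle=\frac12\Lambda_3[W_z,W_z,W_g]$ and $k_4(z)=\frac1{24}\Lambda_4[W_z,W_z,W_z,W_z]$, and we used $a^3b\le a^5+ab^2$. By (9), $\langle l,g\rangle$ is a combination of the entries of $W_g$ with total absolute coefficient at most $Cna^2$. So $|l|\le C\sqrt n\,a^2$.

Without the remainder, the Gaussian integral defining $G$ would equal $M_n(\theta)e^{A(z)}$, where

$$M_n(\theta)={\prod}'(1-\theta w_{ts})^{-1/2}\in[1,C],\qquad A(z)=k_4(z)+\frac12{\sum}'\frac{l_{ts}(z)^2}{1-\theta w_{ts}}.$$

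The function $A$, which depends on $n$ and $\theta$, is a homogeneous quartic with $|A|\le Cna^4$.

Under the correspondingly tilted Gaussian law, $g$ has independent coordinates with bounded variances, and its mean has norm $O(\sqrt n\,a^2)$. So $b\le Ca^2+b_0$, where $b_0$ is the norm of the centered array and $\Pr(nb_0^2>u)\le2n^2e^{-cu}$. Either $b\le2Ca^2$, in which case $n(a+b)b^2=O(na^5)$, or $b\le2b_0$. We split according to the size of $b_0$.

- The event $nb_0^2\le\log^2n$ has probability tending to 1 and implies $b\le\delta$. On it, $n(a+b)b^2=O(na^5+a\log^2n)+o(1)=O(na^5)+o(1)$.
- Off this event, $b\le\delta$ implies $n(a+b)b^2\le Cna^5+8\delta nb_0^2$. Also $E[e^{C\delta nb_0^2};\,nb_0^2>\log^2n]\to0$ when $\delta$ is small.

By (8) and (10), the region $b>\delta$ contributes at most $e^{-cn}$. Therefore, uniformly in $a\le\delta$,

$$G(z,\theta)=M_n(\theta)\exp\{A(z)+O(na^5+n^{2/3}a^3)+o(1)\}+G_1,\qquad0\le G_1\le e^{-cn}.\tag{11}$$

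**Step 3: the sign of $A$, and the far tail.** Compare (11) with (8) on the sphere $a=\delta'$, for a sufficiently small fixed $\delta'$. This gives $A(z)\le-cna^4$ on that sphere for large $n$, with $c$ independent of $\delta'$. By homogeneity,

$$A(z)\le-c|z|^4/n\qquad\text{for all }z.\tag{12}$$

Note that $n^{2/3}a^3=o(1+na^4)$. Using (11) for $a\le\delta'$ and (8) for $a>\delta'$, we get, for each $\theta<\theta_0$,

$$G(z,\theta)\le Ce^{-c|z|^4/n}\qquad(a\le C_0).\tag{13}$$

If $T\ge x$, then $|Z|^2\ge x/2$ or $T'\ge x/2$. Also

$$e^{|Z|^2/2}\le C\int_{|z-Z|\le1}e^{\langle z,Z\rangle-|z|^2/2}\,dz .$$

Apply Markov's inequality and (13), with $\theta=1$ in the first case and some $\theta>1$ in the second. This gives

$$\Pr(T\ge x)\le Cn^{d/2}e^{-x/2-cx^2/n}\qquad(1\le x\le Cn).\tag{14}$$

Put $N=\sqrt n\log n$. By (4) and (14), the tail ratio tends to 0 when $x\ge N$. From now on assume $x\le N$.

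**Step 4: a local limit estimate.** Let $f_\varepsilon$ be the normal density on $\mathbb R^d$ with mean 0 and covariance $\varepsilon^2I$. Take $\varepsilon=n^{-1/3}$. For $|z|^2\le3N$, define a finite measure on $[0,\infty)$ by

$$\nu_z(dy)=E\big[1\{T'\in dy\}f_\varepsilon(z-Z)\big]\big/f_1(z).$$

Put $\nu_z=0$ for other $z$. We claim that, for each $\theta<\theta_0$ and uniformly in $|z|^2\le3N$,

$$\int e^{\theta y/2}\,\nu_z(dy)=M_n(\theta)e^{A(z)}+o(1).\tag{15}$$

Let $\zeta=z+\mathrm i\xi$, and extend inner products bilinearly. Fourier inversion expresses the left side as

$$(2\pi)^{-d/2}\int e^{-|z|^2/2-\mathrm i\langle z,\xi\rangle}\,E\big[e^{\langle\zeta,Z\rangle+\theta T'/2}\big]\,e^{\varepsilon^2\langle\zeta,\zeta\rangle/2}\,d\xi .$$

By (13), the range $|\xi|>n^{0.4}$ contributes $o(1)$. In the remaining range, introduce $g$ as in Step 2. By (10) and (13), the event $b>n^{-0.49}$ contributes $o(1)$.

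On its complement, $\sqrt n\,(ab+b^2+a^3)+n^{1/6}a^2\to0$. So (9) and the polarized bound on $\Lambda_3$ give

$$\Lambda^{(1)}(W_z+W_g)[W_\xi]=\langle z,\xi\rangle+o(|\xi|).$$

Along the segment from $W_z+W_g$ to $W_\zeta+W_g$, (9) also gives $\Lambda^{(2)}[W_\xi,W_\xi]=(1+o(1))|\xi|^2$. Hence

$$\Lambda(W_\zeta+W_g)=\Lambda(W_z+W_g)+\mathrm i\langle z,\xi\rangle-|\xi|^2/2+o(|\xi|+|\xi|^2).$$

Integrating over $\xi$ and $g$ yields $G(z,\theta)+o(1)$. Now (11) and (12) give (15).

**Step 5: comparison of the tails.** The difference $T-\hat T_\pi=\sum_iK_{ii}S_{\pi(i)\pi(i)}$ has mean $\bar w+O(1/n)$ and comes from an array of norm $O(1/n)$. By (9) and Chernoff's bound, it differs from its mean by more than $n^{-0.1}$ with probability at most $2e^{-cn^{0.8}}$. By (14), $\Pr(|Z|^2>2N)\le e^{-0.9N}$. By (4), both probabilities are $o(\Pr(\hat Q\ge x))$.

Add to $Z$ an independent noise with density $f_\varepsilon$. With probability tending to 1, the noise has norm at most $\varepsilon n^{0.05}$. It then changes $q(Z)$ by $o(1)$ on $\{|Z|^2\le2N\}$. So, for some $x'=x+\bar w-o(1)$,

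$$\Pr(\hat T_\pi\ge x)\le(1+o(1))\int f_1(z)\,\nu_z[x'-q(z),\infty)\,dz+o(\Pr(\hat Q\ge x)).\tag{16}$$

Let $\hat q$ be $q$ with weights $\hat w$, and let $\hat\nu$ be the law of $\bar w+\sum'\hat w_{ts}\chi^2_{ts}$. Then

$$\Pr(\hat Q\ge x)=\int f_1(z)\,\hat\nu[x+\bar w-\hat q(z),\infty)\,dz.\tag{17}$$

By (3), $\hat\nu$ is tight and $\int e^{\theta y/2}d\hat\nu=M_n(\theta)+o(1)$. Along a subsequence, $\hat\nu$ converges weakly to a law $\nu^0$, and $M_n(\theta)\to M(\theta)=\int e^{\theta y/2}d\nu^0$ on $[0,\theta_0)$.

If $x\to-\infty$, then (17) tends to 1 and there is nothing to prove. If $x'$ has a finite limit, then (15) gives $\nu_z\to\nu^0$ for each fixed $z$. The integrals in (16) and (17) then have the same positive limit.

It remains to treat $x\to\infty$. In (16), put $z_{ts}=e_{ts}\sqrt{(x'-u)/w_{ts}}$, with $e$ on the unit sphere and $u<x'$. Let $\beta(e)=\sum e_{ts}^2/w_{ts}$, which tends to 1 uniformly. Up to a constant with a positive limit, the integral becomes

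$$\int x'^{\,d/2-1}e^{-\beta(e)x'/2}J(e)\,de,\qquad J(e)=\int_{u<x'}(1-u/x')^{d/2-1}e^{\beta(e)u/2}\,\nu_{z(u,e)}[u,\infty)\,du.$$

Take any sequence of directions $e$. By (12) and (15), along a subsequence $\nu_{z(0,e)}$ converges weakly to a finite measure $\nu$ with $\int e^{y/2}d\nu\le M(1)$.

For fixed $u$, the vector $z(u,e)$ is a scalar multiple $1+o(1)$ of $z(0,e)$. Since $A$ is nonpositive and homogeneous, $e^A$ differs by $o(1)$ at these two points. So $\nu_{z(u,e)}\to\nu$ as well, by (15).

For a fixed $\theta\in(1,\theta_0)$, we have $\nu_z[u,\infty)\le Ce^{-\theta\max(u,0)/2}$. This makes the range $u>x'/2$ negligible and permits dominated convergence on the rest. Hence

$$J(e)\to\int e^{u/2}\nu[u,\infty)\,du=2\int e^{y/2}\,d\nu\le2M(1),$$

and so $\limsup\sup_eJ(e)\le2M(1)$.

The same calculation for (17) gives the same limiting constant, and an inner integral that converges uniformly to exactly $2M(1)$. Its exponential rate is $\beta(e)+O(1/n)$, by (3). Since $x/n\to0$, the outer weights agree up to a factor $1+o(1)$. The tail ratio is therefore at most $1+o(1)$. ∎

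## Appendix C: Proof of Theorem 3

Let $0\le\omega\le1$. Positive multiples and additive constants do not affect (1). So take $h(u,v)=\chi(|u-v|)$, where

$$\chi(x)=\frac{e^{-\omega x}-1}{2\omega},\qquad\text{and }\chi(x)=-x/2\text{ when }\omega=0.$$

We may assume that $\rho$ is smooth, because Neumann heat smoothing converges in $L^1$ and does not increase $D$. Put

$$r=\rho-1,\qquad R(u)=\int_0^ur,\qquad\Delta=\tfrac12\int|r|.$$

Integration by parts gives $\lambda_1\mathcal E(\rho)=\mathcal F(R)$, where

$$\mathcal F(R)=\int R^2-\frac\omega2\iint e^{-\omega|u-v|}R(u)R(v)\,du\,dv\ \le\ \int R^2 .$$

**The spectrum.** Parity below refers to reflection about $1/2$, which commutes with the kernel. For $\omega>0$, the kernel $e^{-\omega|u-v|}/(2\omega)$ inverts $-f''+\omega^2f$ with $f'(0)=\omega f(0)$ and $f'(1)=-\omega f(1)$. Its odd eigenfunctions are $\sin k_j(u-\frac12)$, with eigenvalues $(\omega^2+k_j^2)^{-1}$, where

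$$k_j=(2j-1)\pi+2\arctan(\omega/k_j).$$

Centering does not affect them, and the formulas also hold at $\omega=0$. Since $k_1\le\pi+2/k_1$, we have $k_1<3.7$. Also $k_2\ge3\pi$.

If $r$ is even with mean zero, then $R$ vanishes at $0$, $\frac12$ and $1$. Wirtinger's inequality then gives $\mathcal F(R)\le\|r\|_2^2/(4\pi^2)$. So the leading eigenvalue is simple, $\phi$ is odd, and

$$1/\lambda_1<15,\qquad\lambda_2/\lambda_1\le15/(4\pi^2)<0.4.\tag{18}$$

**A bound on the entropy.** Let

$$g(r)=(1+r)\log(1+r)-r-\frac{r^2}{2(1+r/3)}.$$

The inequality $g\ge0$ is the classical one behind Bernstein's inequality. We need a remainder term. We have $g(0)=g'(0)=0$ and, for $r>-1$,

$$g''(r)=\frac{r^2(1+r/9)}{3(1+r)(1+r/3)^3}\ge\frac{8r^2}{27(1+2r/3)^3}.$$

After clearing denominators, the inequality reads $27+81r+90r^2+28r^3\ge0$. This holds because the left side is at least $27+81r+62r^2$, which has negative discriminant.

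Apply Taylor's formula, and then Jensen's inequality for the weight $12t^2(1-t)$ on $[0,1]$, whose mean is $3/5$. This gives $g(r)\ge\frac2{81}r^4(1+2r/5)^{-3}$. Since $\int(1+2r/5)=1$, Hölder's inequality gives $\int g(r)\ge\frac2{81}(2\Delta)^4$. Thus

$$2D(\rho)\ge\int\frac{r^2}{1+r/3}+\frac{64}{81}\Delta^4.\tag{19}$$

**The change of variable.** For $0\le t\le1/3$, the map $u\mapsto u+tR(u)$ is an increasing diffeomorphism of $[0,1]$. Define $R_t$ by

$$R_t(u+tR(u))=R(u),$$

and write $R_*=R_{1/3}$. Then $\partial_tR_t=-R_tR_t'$. The range of $R_t$ is a fixed interval that contains 0 and has length at most $\Delta$. Substitution gives

$$\int R_t^2=\int R^2,\qquad\int|R_t'|=2\Delta,\qquad\int(R_*')^2=\int\frac{r^2}{1+r/3},\qquad\|\partial_tR_t\|_1=\int|R||r|\le\Delta^2.$$

The last bound uses $|R(u)|\le\min\{\int_0^u|r|,\int_u^1|r|\}$.

Write $R_*'=\alpha\phi+w$ with $w\perp\phi$, and let $b=\|w\|_2$. By (18) and (19),

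$$2D(\rho)\ge\mathcal F(R_*)/\lambda_1+0.6\,b^2+\tfrac{64}{81}\Delta^4.\tag{20}$$

We now compare $\mathcal F(R_*)$ with $\mathcal F(R)$. Differentiate in $t$, integrate by parts and symmetrize. With $F(x,y)=xy(x-y)$, the result is

$$\frac d{dt}\mathcal F(R_t)=\frac{\omega^2}4\iint\operatorname{sgn}(u-v)\,e^{-\omega|u-v|}\,F(R_t(u),R_t(v))\,du\,dv.$$

This integral changes sign when $R_t$ is reflected. On the range of $R_t$, both $\partial_xF=x^2-(x-y)^2$ and $\partial_yF=(x-y)^2-y^2$ are at most $\Delta^2$ in absolute value. Let $R_t^{o}$ be the odd part of $R_t$. Subtracting the reflected integral gives

$$\Big|\frac d{dt}\mathcal F(R_t)\Big|\le\frac{\omega^2}2\Delta^2\,\|R_t^{o}\|_1 .$$

The derivative of $R_*^o$ is the even part of $w$. So Wirtinger's inequality gives $\|R_*^o\|_1\le b/(2\pi)$, and hence $\|R_t^o\|_1\le b/(2\pi)+(\frac13-t)\Delta^2$. Integrating in $t$ and using (18),

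$$\frac{|\mathcal F(R_*)-\mathcal F(R)|}{\lambda_1}\le15\left(\frac{\Delta^2b}{12\pi}+\frac{\Delta^4}{36}\right)\le0.2\,b^2+0.62\,\Delta^4.$$

Together with (20), this gives

$$2D(\rho)\ge\mathcal E(\rho)+0.4\,b^2+0.17\,\Delta^4.\tag{21}$$

**Strictness.** Both $|m|$ and $|\alpha|$ are at most $2\|\phi\|_\infty\Delta$. From $R(u)=R_*(u+R(u)/3)$ we get $\|R-R_*\|_\infty\le C\Delta^2+b$. The quantity $\mathcal E-m^2$ is a nonnegative quadratic form in $R$. It is bounded by $15\|R\|_2^2$, and its value at $R_*$ is at most $b^2$. Hence $\mathcal E-m^2+m^4\le C(b^2+\Delta^4)$, and (21) implies (1).

**Narrow kernels.** Return to $h=e^{-\omega|u-v|}$, now with $\omega\ge20$. Both $\lambda_1$ and $\int h(u,v)\,dv$ are at most $2/\omega$, while $\iint h\ge2/\omega-2/\omega^2$. Let $\rho$ be uniform on $[0,2/\omega]$. Then $\iint h\rho\rho=(1+e^{-2})/2$, and

$$\mathcal E(\rho)\ge0.283\,\omega-1-1/\omega>2\log(\omega/2)=2D(\rho).$$

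The strict inequality holds at $\omega=20$, and the gap increases with $\omega$. ∎

## Appendix D: Proof of Theorem 5

The statement is invariant under scaling of $h$, so use $h=\chi(|u-v|)$ from Appendix C. Realize the ranks as those of i.i.d. uniform variables $Y_i^*$, and define $T^*$ as in Appendix A.

**From ranks to independent variables.** Let $U_{j:n}$ denote uniform order statistics, with $U_{0:n}=0$. Given the ranks, two observations whose ranks differ by $j$ are at a distance distributed as $U_{j:n}$. Put $f(j)=E\chi(U_{j:n})$ and $f_0(j)=\chi(j/n)$.

For smooth $F$,

$$EF(U_{j+1:n})-EF(U_{j:n})=\frac{EF'(U_{j+1:n+1})}{n+1}.$$

Let $\nabla$ denote the forward difference. This identity and Jensen's inequality give

$$-\nabla f(j)\ge\frac{e^{-\omega(j+1)/n}}{2(n+1)},\qquad\nabla^2f(j)\ge\frac{\omega\,e^{-\omega(j+2)/n}}{2(n+1)(n+2)}.$$

On the other hand, $-\nabla f_0(j)\le e^{-\omega j/n}/(2n)$ and $\nabla^2f_0(j)\le\omega e^{-\omega j/n}/(2n^2)$.

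So $e^{5/n}f-f_0$ is convex and nonincreasing on $\{0,\dots,n-1\}$. It is therefore a constant plus a nonnegative combination of the functions $j\mapsto(i-j)_+$. As in Pólya's criterion, each of these is a positive definite function of the rank difference. Since $K$ is positive semidefinite with zero row sums,

$$V\le e^{5/n}E(T^*\mid\text{ranks}).\tag{22}$$

**The martingale term.** We have $\tau=-\iint h\ge(1-2/e)/2$. Let $\vartheta(u)=-2\int h(u,v)\,dv$. This function is even about $1/2$ and satisfies $|\vartheta'(u)|\le|2u-1|$, so its oscillation is at most $1/4$. By Pinsker's inequality,

$$\mathrm{Var}_\rho\Phi=-\iint h\rho\rho\le\tau+\int\vartheta\,r\le\tau+\Delta/4\le\tau+\tfrac18\sqrt{2D(\rho)}.$$

By (5) and the Cauchy–Schwarz inequality,

$$E_\mu\|M\|^2\le\tau\operatorname{tr}K+\tfrac18\sqrt{2\ell D(\mu)\operatorname{tr}K}.$$

Since $1/(256\tau)<1/15<\lambda_1$, it follows that

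$$(E_\mu\|M\|^2)^{1/2}\le\sqrt{\tau\operatorname{tr}K}+\sqrt{2\ell\lambda_1D(\mu)}.\tag{23}$$

**Conclusion.** Suppose that the event in Theorem 5 has probability greater than $e^{-x}$. Let $\mu$ be the law of $Y^*$ conditioned on it, so that $D(\mu)<x$. The event depends only on the ranks, so (22) gives $E_\mu V\le e^{5/n}E_\mu T^*$. By Theorem 3, $\kappa=1$. Then (6) and (23) yield

$$(E_\mu V)^{1/2}\le e^{3/n}\left(\sqrt{\tau\operatorname{tr}K}+(1+\sqrt\ell\,)\sqrt{2\lambda_1x}\right),$$

which contradicts the definition of the event. ∎
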